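# Detection of Gauss-Markov Fields on Acyclic Random Networks Without Sensor Locations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gauss-Markov random field is tested against independence when the detector receives the readings but not the places where they were taken. The $n$ sensors are placed i.i.d. with a bounded density in an expanding square. Each takes $m$ independent snapshots, with standard normal marginals under both hypotheses. The dependency graph is any acyclic graph containing the nearest-neighbor graph. The edge correlation satisfies $1-\rho(r)\asymp r^\alpha$ at short range and decays at least stretched-exponentially at long range. It is shown that consistent detection is possible if and only if $\alpha m\ge4$. For exponential correlation, four snapshots are therefore enough and three are not. A second transition occurs at $\alpha m=8$. Up to it, the negative logarithm of the optimal error probability is at most polylogarithmic in $n$. Beyond it, this quantity is $n^{(\alpha m-8)/(\alpha m-4)}$, up to logarithmic factors.**

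***Index Terms*—Error exponent, Gauss-Markov random field, random graphs, unlabeled detection, contiguity.**

## I. Introduction

Detectors of spatial dependence usually know where each sample was collected. Anandkumar, Tong and Willsky [1] studied this setting for randomly placed sensors, and expressed the error exponent as an average over the edges of the dependency graph. In their model the locations have the same law under both hypotheses, so by themselves they carry no evidence. In this paper, we ask what is lost when they are discarded.

The question matters when sensors are not localized or report anonymously. It is sharpest when the node marginals agree under the two hypotheses. The detector then has only a histogram, which has the same limit in both cases. We show that the outcome is decided by the rare pairs of sensors that fall very close together.

### A. Related Work and Contributions

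The exponent with known locations was derived in [2] for Gaussian fields on the nearest-neighbor graph, and in [1] for stabilizing acyclic graphs. Exponents for unlabeled independent observations are given in [3], [4].

The closest results concern the broken sample problem, in which i.i.d. pairs are observed without their pairing. Bai and Hsing [5] showed that consistent detection fails if the pair law has finite $\chi^2$-information and maximal correlation below one. Jiao, Wu and Xu [6] proved the converse and settled the Gaussian case in all dimensions. Han and Niles-Weed [7] bounded the divergence between a shuffled independent sample and an i.i.d. one.

These results do not cover the present model. Its edges overlap and may form one tree spanning the network. Their correlations approach one, and the $\chi^2$-information of a nearest-neighbor edge has infinite mean as soon as $\alpha m\ge2$.

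Under the assumptions of Section II, we prove that the smallest sum $P_e(n)$ of the two error probabilities behaves as follows.

| Regime | Error probability without locations |
|---|---|
| $\alpha m<4$ | bounded away from zero |
| $4\le\alpha m\le8$ | tends to zero, but is at least $\exp[-(\log n)^C]$ |
| $\alpha m>8$ | between $\exp[-n^\gamma(\log n)^C]$ and $\exp[-cn^\gamma]$, with $\gamma=\frac{\alpha m-8}{\alpha m-4}$ |

The thresholds and the power $\gamma$ depend neither on the placement density nor on the choice of acyclic graph containing the nearest-neighbor graph. Stabilization is not required.

Our converses assign readings to sensors sequentially, treating close pairs as single units. Sequential assignment is familiar from entropy bounds on permanents [8], [9]. Lemma 2 is a variant of the permanent bound in [7]. Our two tests adapt the spectral test of [6] and the pair-counting test analyzed in [10].

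## II. System Model

### A. Sensor Locations

Following [1], let $X_1,\dots,X_n$ be i.i.d. on the unit square with density $\tau$, and let $V_i=\sqrt{n/\lambda}\,X_i$ for a fixed $\lambda>0$. We assume that $\tau$ is bounded. Write $\mathbf V=(V_1,\dots,V_n)$ and

$$R_{ij}=|V_i-V_j|,\qquad R_i=\min_{j\ne i}R_{ij},\qquad r_i=\min(R_i,1).$$

By the law of large numbers in [11, Thm. 2.1], for fixed $r>0$,

$$\frac1n\#\{i:R_i\le r\}\to F(r):=\int\big(1-e^{-\pi\lambda\tau(x)r^2}\big)\tau(x)\,dx\quad\text{in }L^2. \tag{1}$$

We have $F(r)<1$, and $F(r)\ge cr^2$ for $r\le1$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line, and $n$ is large.

### B. Graphical Inference Model

The dependency graph $\mathcal G$ is a measurable function of the set of locations. We assume that it is acyclic and joins every sensor to its nearest neighbor. Examples are the nearest-neighbor graph and the Euclidean minimum spanning tree.

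The correlation function $\rho:(0,\infty)\to[0,1)$ is measurable and satisfies, for some $\alpha>0$ and $\kappa\in(0,1]$,

$$cr^\alpha\le1-\rho(r)\le Cr^\alpha\quad(r\le1),\qquad \rho(r)\le e^{-cr^\kappa}\quad(r\ge1). \tag{2}$$

As in [1], $\Sigma_{ij}$ is the product of $\rho(R_{kl})$ over the edges $(k,l)$ of the path from $i$ to $j$. It equals one if $i=j$, and zero if there is no path.

Sensor $i$ reports $Y_i\in\mathbb R^m$, with $m$ fixed. Given $\mathbf V$, the $m$ snapshots are independent, with law

$$\mathcal H_0:\ \mathcal N(0,I_n),\qquad\mathcal H_1:\ \mathcal N(0,\Sigma).$$

Let $P_0,P_1$ be the joint laws of locations and readings. Let $g$ be the standard normal law on $\mathbb R^m$, and put $\beta=\alpha m/2$.

The potential matrix $J=\Sigma^{-1}$ has nonpositive off-diagonal entries, and [2, Thm. 1]

$$J_{ii}=1+\sum_{j:(i,j)\in\mathcal G}\frac{\rho(R_{ij})^2}{1-\rho(R_{ij})^2}. \tag{3}$$

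Define $S_i=\sum_j(\Sigma_{ij})^{1/2}\ge1$. Every edge at $i$ has length at least $R_i$, so (2) and (3) give

$$1-\Sigma_{ij}\ge cr_i^\alpha\quad(j\ne i),\qquad J_{ii}\le CS_ir_i^{-\alpha}. \tag{4}$$

### C. Error Probability

A test is an event $\mathcal E$ on which $\mathcal H_1$ is declared. Its error probabilities are $P_F=P_0(\mathcal E)$ and $P_M=P_1(\mathcal E^c)$.

A test is *anonymous* if it is invariant under permutations of the readings with $\mathbf V$ held fixed. Such a test may use the locations, but does not know which reading came from which location. An anonymous test is *blind* if it does not use $\mathbf V$ at all. Since the readings are exchangeable, a detector without $\mathbf V$ loses nothing by being permutation invariant.

Let $P_e(n)$ be the infimum of $P_F+P_M$ over either class. We prove converses for anonymous tests and construct blind tests, so all results hold for both definitions.

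## III. Divergence as a Graph Functional

In this section, we bound the divergence of shuffled readings by a sum of terms that the geometry controls.

### A. Shuffled Samples

Let $(Y_1,\dots,Y_n)$ have a positive density with respect to $g^{\otimes n}$. Let $D$ be the Kullback-Leibler (KL) divergence of its uniformly shuffled version from $g^{\otimes n}$.

Partition the sensors into an ordered list of blocks. For a block $B$, let $f_B$ be the conditional density of $Y_B$ given the earlier blocks, with respect to $g^{\otimes|B|}$. The sensors in $B$ and in later blocks are said to *remain*, and $N_B$ denotes their number. Let $A_B$ be the average of $f_B(Y_T)$ over all ordered $|B|$-tuples $T$ of distinct remaining sensors.

*Lemma 1 (Sequential Bound):* We have

$$D\le\sum_B\mathbb E\log A_B. \tag{5}$$

*Proof:* Put $q(y)=\prod_Bf_B(y_B)/A_B(y)$. Given $n$ readings, fill the blocks in order, each time choosing a tuple of unused readings with probability proportional to $f_B$. This produces the arrangement $y$ with probability $q(y)/n!$. Hence $q$ averages to one over the permutations of any $y$.

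It follows that $q\,g^{\otimes n}$ is a probability law whose shuffled version is $g^{\otimes n}$. The divergence of the law of $Y$ from $q\,g^{\otimes n}$ is the right side of (5). Data processing completes the proof. $\square$

The bound is weak for the last blocks, where $N_B$ is small. These are handled by the next lemma.

*Lemma 2 (Independent Readings):* Let $f_1,\dots,f_w\in L^2(g)$ be probability densities, and set

$$\Phi_1=\frac1w\Big\|\sum_i(f_i-1)\Big\|^2,\qquad\Phi_2=\frac1w\sum_i\|f_i-1\|^2.$$

If $\Phi_2\le1/2$, the symmetrization $\bar f$ of $\prod_if_i(y_i)$ satisfies $\|\bar f\|^2\le2e^{2\Phi_1}$.

*Proof:* Let $G_{ij}=\langle f_i,f_j\rangle$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $G/w$. Let $\xi$ be a circular complex Gaussian vector with covariance $G$. Wick's formula and the arithmetic-geometric mean inequality give

$$\|\bar f\|^2=\frac{\operatorname{perm}G}{w!}=\frac{\mathbb E\prod_i|\xi_i|^2}{w!}\le\frac{\mathbb E(|\xi|^2/w)^w}{w!}=\sum_{k_1+\dots+k_w=w}\ \prod_l\nu_l^{k_l}.$$

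Since $\nu_1\ge1$ and $\sum_l\nu_l=1+\Phi_2$, the last sum is at most $\nu_1^w\prod_{l\ge2}(1-\nu_l)^{-1}\le2\nu_1^w$.

Write a unit vector of $L^2(g)$ as $h=h_0+h_1$, with $h_0$ constant and $h_1$ centered. Then

$$\frac1w\sum_i\langle f_i,h\rangle^2\le h_0^2+2|h_0|\,\|h_1\|\sqrt{\Phi_1/w}+\Phi_2\|h_1\|^2\le1+\frac{2\Phi_1}w.$$

Thus $\nu_1\le1+2\Phi_1/w$. $\square$

### B. Gaussian Conditional Densities

Fix $\mathbf V$ and a set $\mathcal P$ of sensors, and work under $\mathcal H_1$. For $i,j\notin\mathcal P$, let $\mu_i=\mathbb E[Y_i\mid Y_{\mathcal P}]$, and let $x_{ij}$ be the covariance of $\mu_i$ and $Y_j$ within one snapshot. In the next lemma, $f_B$ is conditioned on $Y_{\mathcal P}$, and $i,i',j,j'\notin\mathcal P$.

*Lemma 3 (Block Expectations):*

(a) The coefficient of $Y_l$ in $\mu_i$ lies in $[0,\Sigma_{il}]$, and

$$0\le x_{ij}\le\min(\Sigma_{ij},\sqrt{x_{ii}}),\qquad x_{ii}\le\min\Big(1-\frac1{J_{ii}},\ \sum_{l\in\mathcal P}\Sigma_{il}^2\Big). \tag{6}$$

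(b) If $B=\{i\}$, then $\mathbb Ef_B(Y_j)=(1-x_{ij})^{-m}$.

(c) Let $B=\{i,i'\}$ and $j\ne j'$. Put $b=\Sigma_{ii'}$, $s=\Sigma_{jj'}$ and $x=x_{ij}+x_{ij'}+x_{i'j}+x_{i'j'}$. There is an absolute $c_0>0$ such that, if $x\le c_0(1-b)^2$, then

$$\mathbb Ef_B(Y_j,Y_{j'})\le(1-bs)^{-m}+C(1-b)^{-m-2}x. \tag{7}$$

*Proof:* (a) Let $\mathcal Q=\mathcal P^c$. The matrix $J_{\mathcal{QQ}}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence so are the regression matrix $-J_{\mathcal{QQ}}^{-1}J_{\mathcal{QP}}$ and the conditional covariance $J_{\mathcal{QQ}}^{-1}=(\Sigma_{ij}-x_{ij})$.

If $\mu_i=\sum_lc_lY_l$, then $\Sigma_{il}=\sum_kc_k\Sigma_{kl}\ge c_l$ and $x_{ii}=\sum_lc_l\Sigma_{il}$. The other bounds follow from Cauchy-Schwarz and from the fact that $1/J_{ii}$ is the conditional variance given all other sensors.

(b), (c) The expectations factor over snapshots, so we compute with $m=1$. Let $T$ be $j$ or $(j,j')$. Let $Y^*$ be a conditionally independent copy of $Y_B$ given $Y_{\mathcal P}$, and let $M$ be the covariance of $(Y_T,Y^*)$. Its off-diagonal blocks consist of the $x_{ij}$.

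The expectation is the integral over $y$ of the density of $(Y_T,Y^*)$ at $(y,y)$, divided by the standard normal density at $y$. With $H=[I\ \ I]^{\mathsf T}$, this equals

$$\big[\det M\,\det(H^{\mathsf T}M^{-1}H-I)\big]^{-1/2}=|\det(M-HH^{\mathsf T})|^{-1/2},$$

provided $H^{\mathsf T}M^{-1}H\succ I$. In (b) this condition reads $2/(1+x_{ij})>1$, and the value is $(1-x_{ij})^{-1}$.

In (c), multiply the off-diagonal blocks of $M$ by $z\in[0,1]$, which keeps $M$ positive definite. At $z=0$ the condition holds, since $(1+b)^{-1}+(1+s)^{-1}>1$, and $\det(M-HH^{\mathsf T})=(1-bs)^2$. As $z$ increases, this determinant changes by at most $Cx$. For small $c_0$ it stays above $(1-bs)^2/2$, so the condition persists. Raising the determinant to the power $-m/2$ gives (7). $\square$

The proofs of (b) and (c) apply to any nondegenerate centered Gaussian vector with unit variances and $x_{ij}\ge0$.

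### C. Geometric Estimates

Let $u\ge1$. A pair of sensors at distance $R\le1$ is *$u$-isolated* if no other pair of length at most $R$ has a member within distance $u$ of one of its members. Its members are then mutual nearest neighbors, so it is an edge of $\mathcal G$. Distinct isolated pairs are disjoint.

*Lemma 4 (Decay and Isolation):*

(a) There are a function $\omega(z)=e^{-cz^\kappa}$ and random radii $\ell_i$ such that

$$\Sigma_{ij}\le\omega(R_{ij})\ \text{ whenever }R_{ij}\ge\ell_i,\qquad\mathbb P(\ell_i>z)\le2e^{-z^\kappa/2}.$$

Every moment of $S_i$ is bounded uniformly in $i$ and $n$.

(b) For $r\le1\le u$, we have $\mathbb P(R_i\le r)\le Cr^2$ and

$$\mathbb P(R_i\le r,\ i\text{ is in no }u\text{-isolated pair})\le Cu^2r^4. \tag{8}$$

*Proof:* Each location has density at most $\bar\lambda/n$, where $\bar\lambda=\lambda\sup\tau$.

(a) By (2) and dominated convergence, some $t$ satisfies $\bar\lambda\int e^{|v|^\kappa}\rho(|v|)^t\,dv\le1/2$. Give a step of length $R$ the weight $e^{R^\kappa}\rho(R)^t$. Let $\Gamma_i\ge1$ be the sum, over all self-avoiding sequences of sensors starting at $i$, of the product of the step weights. Then $\mathbb E\Gamma_i\le2$.

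Subadditivity of $z^\kappa$ gives $e^{R_{ij}^\kappa}\Sigma_{ij}^t\le\Gamma_i$. We may therefore take $\ell_i=(2\log\Gamma_i)^{1/\kappa}$ and $\omega(z)=e^{-z^\kappa/(2t)}$.

The number $N_i(z)$ of sensors within distance $z$ of $V_i$ satisfies $\|N_i(z)\|_p\le C_p(1+z^2)$. The moment bounds follow by the Minkowski and Cauchy-Schwarz inequalities from

$$S_i\le\sum_{k\ge0}N_i(k+1)\big[\mathbf 1\{\ell_i\ge k\}+\omega(k)^{1/2}\big].$$

(b) The first claim is a union bound. On the event in (8), a second pair of length at most $r$ has a member within $u+1$ of $V_i$. If it meets the nearest-neighbor pair of $i$, two other sensors lie within $2r$ of $V_i$, which has probability at most $Cr^4$. The disjoint case has probability at most $Cr^2\cdot u^2r^2$. $\square$

*Lemma 5 (Short Edges):* There is $r_0>0$ such that, for $r\le r_0$, the graph $\mathcal G$ has at least $cnr^2$ disjoint edges of length at most $r$, except with probability at most $2e^{-cnr^2}$.

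*Proof:* Divide the region into $K\asymp n/r^2$ equal squares of diameter at most $r$. For small $r_0$ we have $K\ge4n\sup\tau$. Call a square heavy if its probability is at least $1/(2K)$. Heavy squares have total probability at least $1/2$.

Each of the first $\lfloor n/2\rfloor$ sensors falls in a previously empty heavy square with conditional probability at least $1/4$. They therefore occupy at least $n/10$ heavy squares, except with probability $e^{-cn}$. Each later sensor independently falls in one of these with probability at least $n/(20K)\ge cr^2$, and then has $R_i\le r$. Apply the Chernoff bound. The nearest-neighbor graph has degree at most six, so a fixed fraction of the resulting edges can be chosen disjoint. $\square$

## IV. Threshold for Consistent Detection

*Theorem 1 (Detection Threshold):* Consider the model of Section II.

(a) If $\alpha m<4$, every sequence of anonymous tests with $P_F\to0$ has $P_M\to1$, and $\liminf_nP_e(n)>0$.

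(b) If $\alpha m\ge4$, there are blind tests with $P_F+P_M\to0$.

*Proof of (a):* Fix $\varepsilon\in(0,1/4)$. We first replace the readings of a set $W$ of remote sensors by independent ones. We then apply Lemma 1 with $W$ placed last, so that $N_B$ is of order $n$ for all other blocks.

*Step 1: The set $W$.* Let $U=\{i:R_i>r_*\}$, with $r_*\ge1$. Given $V_i$ and $i\in U$, the other sensors have total intensity at most $2\bar\lambda$ and lie farther than $r_*$ from $V_i$. By (2) and (3), we can choose $r_*$ so that $\mathbb E[J_{ii}-1\mid i\in U]\le\varepsilon^2$.

Let $p=1-F(r_*)>0$. By (1) and Markov's inequality, with probability at least $1-3\varepsilon$, at least $pn/3$ sensors of $U$ have $J_{ii}\le1+\varepsilon$. Since $\mathcal G$ is bipartite, these include an independent set $W$ of size $w\ge pn/6$. We restrict attention to such $\mathbf V$.

Given $\mathbf V$ and $Y_{W^c}$, the readings in $W$ are independent, with densities $f_i$. Lemma 3 with $\mathcal P=W^c$ gives $x_{ii}\le\varepsilon$ and

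$$\mathbb E\langle f_i,f_j\rangle=\mathbb Ef_i(Y_j)=(1-x_{ij})^{-m}.$$

Hence, given $\mathbf V$, we have $\mathbb E\Phi_2\le C\varepsilon$ and $\mathbb E\Phi_1\le Cw^{-1}\sum_iS_i$, with $C$ depending only on $m$.

Let $\tilde P$ be obtained from $P_1$ by replacing $Y_W$ with fresh i.i.d. samples from $g$. By Lemma 2, Cauchy-Schwarz and Markov's inequality, every anonymous test satisfies, for all $z>0$,

$$P_1(\mathcal E\mid\mathbf V)\le C\varepsilon+\frac C{zw}\sum_iS_i+\big[2e^{2z}\tilde P(\mathcal E\mid\mathbf V)\big]^{1/2}. \tag{9}$$

*Step 2: The blocks.* Choose $\delta>0$ with $\alpha m<4-2\delta$. Then choose $\eta<1$ so that, for all $R\le\eta$,

$$\zeta(R):=R^{-5/4}\omega(R^{-\delta})^{1/4}\le\tfrac{c_0}2(1-\rho(R))^{m+2}. \tag{10}$$

Call a pair of length $R\le\eta$ *special* if it is $R^{-\delta}$-isolated and both members satisfy $\ell_i\le R^{-\delta}$ and $S_i\le1/R$. Let $\mathcal O$ be the set of sensors in no special pair.

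Apply Lemma 4 to dyadic ranges of $R_i$, noting that a sensor is the nearest neighbor of at most six others. This gives

$$\mathbb P(R_i\le r,\ i\in\mathcal O)\le Cr^{4-2\delta}\qquad(r\le\eta). \tag{11}$$

List the special pairs by increasing length, then the sensors of $\mathcal O\setminus W$ singly, and then those of $W$ singly. We apply Lemma 1 to $\tilde P(\cdot\mid\mathbf V)$, and call its divergence $\tilde D_{\mathbf V}$.

Blocks in $W$ have $A_B=1$. For the others we use $N_B\ge w$ and $\log A_B\le A_B-1$. Passing to $\tilde P$ only sets the covariances with sensors of $W$ to zero, so Lemma 3 remains available for these blocks.

*Step 3: Single sensors.* By (6), $1-x_{ij}\ge1/(2J_{ii})$ and $\sum_jx_{ij}\le S_i$. We also have

$$(1-x)^{-m}-1\le mx(1-x)^{-m}\qquad(0\le x<1). \tag{12}$$

By Lemma 3(b) and (4), the single blocks contribute at most

$$\frac Cw\sum_{i\in\mathcal O}S_i^{m+1}r_i^{-\alpha m}. \tag{13}$$

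*Step 4: Special pairs.* Let $i$ belong to a special pair of length $R$. All earlier sensors are farther than $R^{-\delta}\ge\ell_i$ from $i$. By (6), $x_{ii}\le\omega(R^{-\delta})/R$, and so

$$\sum_jx_{ij}\le x_{ii}^{1/4}S_i\le\zeta(R).$$

By (10), the bound (7) applies, and its last term sums over $(j,j')$ to at most $Cn$. For its first term, use (4), (12) and $1-bs\ge\sqrt{(1-b)(1-s)}$ to obtain

$$(1-bs)^{-m}-1\le C\,\Sigma_{jj'}R^{-\beta}r_j^{-\beta}.$$

The special pairs therefore contribute at most

$$\frac C{w^2}\Big[n^2+\Big(\sum_ir_i^{-\beta}\Big)\Big(\sum_jS_jr_j^{-\beta}\Big)\Big]. \tag{14}$$

*Step 5: Conclusion.* We have $\beta<2$ and $\alpha m<4-2\delta$. By Lemma 4, (11) and Hölder's inequality, each sum in (9), (13) and (14) has expectation $O(n)$. Hence there is a constant $M_\varepsilon$ such that, on a set of configurations of probability at least $1-4\varepsilon$,

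$$\tilde D_{\mathbf V}\le M_\varepsilon,\qquad w^{-1}\sum_iS_i\le M_\varepsilon.$$

On this set, data processing gives

$$\tilde P(\mathcal E\mid\mathbf V)\le\frac{M_\varepsilon+\log2}{\log[1/P_0(\mathcal E\mid\mathbf V)]}.$$

If $P_F\to0$, the right side tends to zero in probability. Taking $z=M_\varepsilon/\varepsilon$ in (9) gives $\limsup P_1(\mathcal E)\le C\varepsilon$, and $\varepsilon$ is arbitrary. The argument applies along any subsequence, so $\liminf P_e(n)>0$. $\square$

*Proof of (b):* Let $e_k$, $k\in\mathbb N_0^m\setminus\{0\}$, be the orthonormal Hermite polynomials for $g$, and put $Z_k=n^{-1/2}\sum_ie_k(Y_i)$. Fix $K$ and consider the degrees $|k|\le K$.

Under $\mathcal H_1$, given $\mathbf V$, the $Z_k$ are centered and uncorrelated, with variances

$$v_k=\frac1n\sum_{i,j}\Sigma_{ij}^{|k|}\ge1+\frac1n\sum_i\rho(R_i)^{|k|}.$$

By (2), $\rho(r)^{|k|}\ge1/2$ for $r\le c|k|^{-1/\alpha}$. So (1) gives $v_k\ge1+a_k$ with probability tending to one, where $a_k=c|k|^{-2/\alpha}\le1$ and $c$ does not depend on $K$. The $v_k$ are also tight, since $v_k\le n^{-1}\sum_iS_i$.

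We use the following central limit theorem [12], [13]. Vectors of multiple Wiener integrals of fixed orders converge to a Gaussian vector if their covariances converge and all nontrivial contractions of each kernel with itself tend to zero. For $Z_k$, with $q=|k|$ and $1\le l<q$, the squared norm of the $l$th contraction is at most

$$\frac{C_k}{n^2}\sum_{i,j,i',j'}\Sigma_{ij}^l\Sigma_{i'j'}^l\Sigma_{ii'}^{q-l}\Sigma_{jj'}^{q-l}\le\frac{C_k}{n^2}\operatorname{tr}(\Sigma^4)\le\frac{C_k}n\max_iS_i^4.$$

This tends to zero in probability by Lemma 4(a). Passing to subsequences on which the variances converge, the $Z_k$ are thus asymptotically independent normals with variances at least $1+a_k$. Under $\mathcal H_0$ they are asymptotically independent standard normals.

Put $\sigma_K^2=\sum_{|k|\le K}a_k^2$, and declare $\mathcal H_1$ when

$$\sum_{|k|\le K}a_k(Z_k^2-1)>\sigma_K^2/2.$$

Under $\mathcal H_0$, the limiting statistic has mean zero and variance $2\sigma_K^2$. Under $\mathcal H_1$, every limit dominates a variable with mean $\sigma_K^2$ and variance at most $8\sigma_K^2$. Chebyshev's inequality gives $\limsup_n(P_F+P_M)\le40/\sigma_K^2$.

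Finally, $\sigma_K^2\asymp\sum_{q\le K}q^{m-1-4/\alpha}$, which diverges when $\alpha m\ge4$. Let $K$ grow slowly with $n$. $\square$

*Remark 1:* Part (a) does not use the upper bound on $1-\rho$ in (2). Suppose that $\sup_r\rho(r)<1$, as in the Gaussian section of [1], and that the tail bound in (2) holds. The lower bound on $1-\rho$ then holds for every $\alpha>0$, so consistent anonymous detection is impossible for every fixed $m$.

## V. Decay of the Error Probability

In this section, we determine what replaces exponential decay. Define

$$\gamma=0\quad(4\le\alpha m\le8),\qquad\gamma=\frac{\alpha m-8}{\alpha m-4}=1-\frac2{\beta-2}\quad(\alpha m>8).$$

The value of $\gamma$ can be anticipated by counting. About $nr^2$ pairs of sensors lie within distance $r$, and their readings differ by about $r^{\alpha/2}$. About $n^2r^\beta$ pairs of readings are that close by chance. For $\alpha m>8$, the two counts balance at $n^\gamma$.

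*Theorem 2 (Error Decay):* Consider the model of Section II with $\alpha m\ge4$. For all large $n$,

$$P_e(n)\ge\exp[-n^\gamma(\log n)^C]. \tag{15}$$

If $\alpha m>8$, there are blind tests with

$$P_F+P_M\le\exp[-cn^\gamma]. \tag{16}$$

*Proof of (15):* We write $\lesssim$ for inequality up to a factor $(\log n)^C$.

*Step 1: Typical configurations.* Let $u=(\log n)^{2/\kappa}$, so that $\omega(u)$ decays faster than every power of $n$. Call two sensors *near* if they are within distance $u$. Let $\mathcal O$ now be the set of sensors in no $u$-isolated pair. With probability tending to one, the following hold:

- Every sensor has $\ell_i\le u$ and $R_i\ge1/n$, and at most $Cu^2$ sensors are near it.
- For every dyadic $r\in[1/n,1]$, at most $(\log n)^2nr^2$ sensors have $R_i\le r$, and at most $(\log n)^2u^2nr^4$ of them lie in $\mathcal O$.

The first statement follows from Lemma 4, the Chernoff bound and a union bound. The second follows from Lemma 4(b) and Markov's inequality at each of the $O(\log n)$ scales.

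Fix such a configuration. Then $S_i\lesssim1$ and $J_{ii}\lesssim r_i^{-\alpha}$. Summing over scales, and using $\beta\ge2$, we get for $1/n\le R\le1$

$$\sum_ir_i^{-2}\lesssim n,\qquad\sum_{i\in\mathcal O}r_i^{-4}\lesssim n,\qquad\sum_j\max(R,r_j)^{-\beta}\lesssim nR^{2-\beta}. \tag{17}$$

The isolated pairs are more than $u$ apart, so there are $O(n/u^2)$ of them, and $|\mathcal O|\ge n/2$.

Apply Lemma 1 to $P_1(\cdot\mid\mathbf V)$, listing the isolated pairs by increasing length and then the sensors of $\mathcal O$ singly. Since (5) holds for every order of $\mathcal O$, we may average it over these orders.

Let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\log x$ for $x>1$. For $y,x\ge0$ and $0<\theta\le1$,

$$\log(y+x)\le y-1+\psi(x),\qquad\psi(x)\le x^\theta/\theta. \tag{18}$$

We take $\theta=1-\gamma-1/\log n$. Then

$$\theta\beta\le4,\qquad\theta(\beta-2)\le2,\qquad n^{1-\theta}=en^\gamma,\qquad(1-\theta)^{-1}\le\log n. \tag{19}$$

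*Step 2: Single sensors.* For $B=\{i\}$, write $A_B=A^{\rm far}+A^{\rm near}$, where the second part contains the terms $f_B(Y_j)$ with $j$ near $i$. In the other terms $x_{ij}\le\omega(u)$, so $\mathbb EA^{\rm far}\le1+n^{-2}$ by Lemma 3(b).

For the near terms, use $f_B(y)\le J_{ii}^{m/2}e^{|y|^2/2}$ and $\mathbb Ee^{\theta|Y_j|^2/2}=(1-\theta)^{-m/2}$. Subadditivity of $x^\theta$ gives

$$\mathbb E(A^{\rm near})^\theta\lesssim N_B^{-\theta}r_i^{-\theta\beta}.$$

In a uniformly random order, $N_B$ is uniform on $\{1,\dots,|\mathcal O|\}$, so the average of $N_B^{-\theta}$ is $\lesssim n^{-\theta}$. By (17)–(19), the single blocks contribute $\lesssim n^\gamma$ to (5).

*Step 3: Pairs.* Let $B$ be an isolated pair of length $R$, with $b=\rho(R)$. Here $N_B\ge n/2$ and $1-b\ge cn^{-\alpha}$. By Lemma 3(a), the regression coefficients of its members on earlier sensors are at most $\omega(u)$, and $x_{ij}\le\sqrt n\,\omega(u)$ for $i\in B$.

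Now let $A^{\rm near}$ contain the terms $f_B(Y_j,Y_{j'})$ with $j$ near $j'$. In the other terms $s\le\omega(u)$, so (7) gives $\mathbb EA^{\rm far}\le1+n^{-2}$.

The unconditional density of $Y_B$ with respect to $g\otimes g$ is the Mehler kernel

$$L_b(y,y')=(1-b^2)^{-m/2}\exp\Big[\frac{|y'|^2}2-\frac{|y'-by|^2}{2(1-b^2)}\Big].$$

Let $\Omega=\{\max_j|Y_j|^2\le C_1\log n\}$. On $\Omega$, conditioning on the earlier blocks changes the mean and covariance of $Y_B$ by less than any inverse power of $n$. The unconditional covariance has eigenvalues at least $cn^{-\alpha}$. Hence $f_B(Y_j,Y_{j'})\le2L_b(Y_j,Y_{j'})$ on $\Omega$.

With $s=\Sigma_{jj'}$, the semigroup property of the Mehler kernel gives

$$\mathbb E[L_b(Y_j,Y_{j'})\mid Y_j=y]=L_{bs}(y,y)\le(1-bs)^{-m/2}e^{|y|^2/2}.$$

Integrate against $g$ over $|y|^2\le C_1\log n$. By (4), $1-bs\ge c\max(R,r_j)^\alpha$, and so

$$\mathbb E[f_B(Y_j,Y_{j'})\mathbf 1_\Omega]\lesssim\max(R,r_j)^{-\beta}.$$

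By (17), $\mathbb E[A^{\rm near}\mathbf 1_\Omega]\lesssim R^{2-\beta}/n$.

Off $\Omega$, we use the pointwise bound $f_B(y,y')\le n^Ce^{(|y|^2+|y'|^2)/2}$. It gives $\psi(A^{\rm near})\le C\log n+\max_j|Y_j|^2$, whose expectation on $\Omega^c$ is at most $1/n$ for large $C_1$. By (18) and Jensen's inequality,

$$\mathbb E\log A_B\lesssim n^{-1}+n^{-\theta}R^{-\theta(\beta-2)}.$$

By (17) and (19), the pairs also contribute $\lesssim n^\gamma$.

*Step 4: Conclusion.* We have shown that the divergence in Lemma 1 satisfies $D_{\mathbf V}\lesssim n^\gamma$ with probability tending to one. By the Bretagnolle-Huber inequality [14, Lemma 2.6], every anonymous test has

$$P_0(\mathcal E\mid\mathbf V)+P_1(\mathcal E^c\mid\mathbf V)\ge\tfrac12e^{-D_{\mathbf V}}.$$

Averaging over $\mathbf V$ proves (15). $\square$

*Proof of (16):* Let $r=c_1n^{-1/(\beta-2)}$, where $c_1$ is a small constant, so that $nr^2=c_1^2n^\gamma$. Let $\epsilon^2=Cr^\alpha$, with $C$ from (2). Call an ordered pair $(j,j')$ of distinct sensors a *coincidence* if

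$$\min_{1-\epsilon^2\le b\le1}|Y_{j'}-bY_j|\le2\sqrt m\,\epsilon.$$

Let $k=\lceil cnr^2\rceil$ be the number of edges supplied by Lemma 5. Declare $\mathcal H_1$ if there are at least $k'=\lceil k/4\rceil$ disjoint coincidences. This test is blind.

Under $\mathcal H_0$, a coincidence requires $Y_{j'}$ to lie in a set of volume at most $C\epsilon^m(1+\epsilon|Y_j|)$, so it has probability at most $C\epsilon^m$. Disjoint pairs are independent. Hence, for small $c_1$,

$$P_F\le\frac{(Cn^2\epsilon^m)^{k'}}{k'!}\le(Cnr^{\beta-2})^{k'}=(Cc_1^{\beta-2})^{k'}\le e^{-k'}.$$

Under $\mathcal H_1$, root each component of $\mathcal G$. A sensor $i$ with parent $j$ satisfies

$$Y_i=bY_j+\sqrt{1-b^2}\,\xi_i,\qquad b=\rho(R_{ij}), \tag{20}$$

where the $\xi_i$ are i.i.d. with law $g$ given $\mathbf V$. If $R_{ij}\le r$ and $|\xi_i|^2\le2m$, then $(j,i)$ is a coincidence. The latter condition has probability at least $1/2$. Lemma 5 and Hoeffding's inequality now give $P_M\le2e^{-cnr^2}+e^{-k/8}$. $\square$

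*Remark 2:* When each reading comes with its location, both error probabilities can be made exponentially small for every $m$ and $\alpha$. Apply Lemma 5 with a small fixed $r$, and compute the residuals $\xi_i$ of (20) on the resulting disjoint edges. They are independent under both hypotheses, with variance one under $\mathcal H_1$ and $(1+b^2)/(1-b^2)\ge2$ under $\mathcal H_0$. Since $\gamma<1$, Theorems 1 and 2 show that no fixed number of snapshots restores exponential decay of $P_e(n)$.

## VI. Conclusion

We studied the detection of a Gauss-Markov field on a planar acyclic random network when readings cannot be tied to locations and the marginals carry no information. Under the assumptions of Section II, consistent detection begins at $\alpha m=4$, and stretched-exponential decay of the error begins beyond $\alpha m=8$. With known locations, the exponent in [1] depends on the placement density and on the dependency graph. Here neither affects the thresholds or the power $\gamma$. The exact rate for $4\le\alpha m\le8$, the logarithmic gap in Theorem 2, and graphs with cycles are left open.
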